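# The Cost of Stable Substructuring for the Helmholtz Equation on Convex Subdomains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Substructuring for the Helmholtz equation can be made well-posed by moving some interior modes of each subdomain into the interface problem. This paper determines how many modes must be moved if the resulting Galerkin extension operator is to have energy norm at most $K$. We treat constant coefficients on a convex polygonal or polyhedral subdomain of fixed shape and size $H$, with $kH$ large, $k^2hH$ small, and $K$ above a constant. For fixed $K$, the eigenvalue threshold of Yu, Sarkis, Li, and Zhang needs at least order $(kH)^d$ modes. We show that the least possible number is of order $(kH)^{d-1}\log(kH)$. If $K\to\infty$, $K=(kH)^{o(1)}$ and $k^2hH\to0$, it is asymptotic to $N_c\log(kH)/(2\log K)$, where $N_c$ counts the propagating channels on the subdomain boundary. For $K=(kH)^\alpha$ with $1/(2\alpha)$ not an integer, it is $(\lfloor 1/(2\alpha)\rfloor+o(1))N_c$ on subdomains that obey the two-term Weyl law, such as rectangles and boxes.

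## 1. Introduction

Time-harmonic waves in a bounded convex polygon or polyhedron $\Omega\subset\mathbb R^d$, $d=2,3$, are modeled by
$$-\Delta u-k^2u=f\ \text{ in }\Omega,\qquad \partial_nu+\mathrm iku=g\ \text{ on }\partial\Omega .$$
The associated sesquilinear form is
$$b(u,v)=\int_\Omega(\nabla u\cdot\nabla\bar v-k^2u\bar v)\,dx+\mathrm ik\int_{\partial\Omega}u\bar v\,ds .$$
Its finite element matrices are large and indefinite, and much recent work concerns domain decomposition preconditioners for them; see, for example, [4, 9]. Nonoverlapping methods eliminate the interior unknowns of each subdomain. On a subdomain of size $H$ with $kH$ large, this step is delicate because the local Dirichlet problem is always close to resonance.

Yu, Sarkis, Li, and Zhang [16] resolve the difficulty by eliminating only part of the interior. They move the interior eigenfunctions whose normalized eigenvalues have modulus below a threshold $\beta$ into the interface problem, and then apply nonoverlapping spectral additive Schwarz (NOSAS) preconditioners to that problem. They do not estimate the number $r$ of moved modes. Nor do they estimate the stability constant $K$ of their decomposition, which is the norm of the extension from the enlarged interface into the subdomain. The first quantity adds to the size of the global problem. The second is the factor by which errors in inexact local or interface solves can be amplified.

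Related questions arise elsewhere. Component mode synthesis keeps interior eigenfunctions alongside the interface unknowns [5]. In its Helmholtz version, Giammatteo, Heinlein, and Schlottbom bound the extension by $1+1/\beta$, where $\beta$ is the local inf-sup constant [10, Lemma 3.3]. Symmetric indefinite solvers delay pivots [7], and the value of bounded multipliers is explained in [2]. The reduced models of [6] approximate the boundary response of a subdomain, and Engquist and Zhao [8] bound from below the rank needed to approximate the Green's function. We know of no earlier lower bound on $r$ in terms of $K$ that allows arbitrary modes to be moved.

We prove such a bound and construct spaces that attain it. Let the subdomain $\Omega_i$ be a convex polygon or polyhedron of fixed shape, let $\kappa=kH$ be large, and let the mesh size $h$ make $k^2hH$ small. Define
$$N_c=\frac{k|\partial\Omega_i|}{\pi}\ \ (d=2),\qquad N_c=\frac{k^2|\partial\Omega_i|}{4\pi}\ \ (d=3),\qquad L=\frac{\log\kappa}{2\log K}.\tag{1.1}$$
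Thus $N_c$ counts the boundary modes with tangential frequency below $k$. Let $r_*(K)$ be the least number of moved modes among all Galerkin eliminations with stability constant at most $K$. Theorem 5.2 shows that
$$(1-\varepsilon)N_c\lfloor(1-\varepsilon)L\rfloor\le r_*(K)\le(1+\varepsilon)N_c\lfloor(1+\varepsilon)L\rfloor+\nu$$
once $K$, $\kappa$ and $1/(k^2hH)$ are large in terms of $\varepsilon$. Here $\nu\le2N_c$ counts the modes in a very narrow window around resonance.

For fixed large $K$, the optimal count is therefore of order $\kappa^{d-1}\log\kappa$. The eigenvalue threshold needs at least $c\kappa^d/K^2$ modes, whatever $\beta$ is chosen (Theorem 5.5). For $K=\kappa^\alpha$ the optimal count is a staircase. On a square or a cube, it is $(1+o(1))N_c$ for $1/4<\alpha<1/2$, then $(2+o(1))N_c$ for $1/6<\alpha<1/4$, and so on.

The lower bound comes from conservation of energy flux, applied to beams that are cut off at geometrically increasing distances from the boundary. The upper bound starts from Wilson's logarithmic discretization of a continuous spectrum [15], which keeps in each band only the states that couple to the rest of the system. Applied directly, that idea needs two sets of modes per scale, one for each sign of the eigenvalue. We show that one set suffices, which gives the sharp constant.

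Section 2 fixes the notation and shows that the convergence bound of [16] holds for any choice of moved modes. Section 3 gives an algebraic construction. Section 4 proves the lower bound. Section 5 proves the matching upper bound and compares it with the eigenvalue threshold. Section 6 concludes, and the Appendix contains a lemma on evanescent boundary data.

## 2. Discretization and Substructuring Notation

Let $V_h\subset H^1(\Omega)$ be a finite element space, and let the nonoverlapping subdomains $\Omega_i$ be unions of elements. Fix $i$ and put $X=V_h|_{\Omega_i}$. We write $(\cdot,\cdot)$ and $\|\cdot\|_0$ for the inner product and norm of $L^2(\Omega_i)$, and set
$$\langle u,v\rangle=(\nabla u,\nabla v)+k^2(u,v),\qquad\|u\|^2=\langle u,u\rangle,\qquad a(u,v)=(\nabla u,\nabla v)-k^2(u,v).$$
Orthogonality, adjoints and eigenvalues refer to $\langle\cdot,\cdot\rangle$ unless stated otherwise. Let $X_I\subset X$ consist of the functions that vanish on $\partial\Omega_i$, and let $X_\Gamma=X\ominus X_I$. The forms $a$ and $b$ agree when one argument is in $X_I$.

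Define $A:X\to X$ by $\langle Au,v\rangle=a(u,v)$, so that $A=A^*$ and $\|A\|\le1$. Denote its blocks $X_I\to X_I$ and $X_\Gamma\to X_I$ by $A_I$ and $Y$. The eigenvalues $\mu$ of $A_I$ are those of [16, (3.1)]. We write $\Pi(J)$ for the spectral projection of $A_I$ onto $J\subset\mathbb R$, and $\nu(\beta)$ for the rank of $\Pi(|\mu|<\beta)$.

**Definition 2.1.** A *local space* is a subspace $V\subset X_I$ on which $a$ is nondegenerate. For $u\in X$, let $E_Vu$ be the unique element of $u+V$ with $a(E_Vu,V)=0$. Set
$$r(V)=\dim X_I-\dim V,\qquad K(V)=\|E_V\|,\qquad r_*(K)=\min\{r(V):K(V)\le K\}.$$

The unknowns in $V$ are eliminated locally, and the other $r(V)$ interior unknowns join the interface problem. The choice in [16] is $V_\beta=\operatorname{ran}\Pi(|\mu|\ge\beta)$. The operator $E_V$ is a projection with kernel $V$, and
$$a(E_Vu,v)=a(E_Vu,E_Vv)=a(u,E_Vv).\tag{2.1}$$

In the notation of [16], the quotient norm on $X/V$ is the interface norm $|||\cdot|||$, and $E_V$ induces the extension $R_0^T$. Hence $K(V)$ is the best constant in $\|R_0^Tu_0\|\le K\,|||u_0|||$ on $\Omega_i$. If $V\ne0$, it also equals the norm of the local solution operator $I-E_V$ [13].

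Now choose a local space $V_i$ in each subdomain, and let $E$ act as $E_{V_i}$ on $\Omega_i$. On $V_0=V_h/\bigoplus_iV_i$, with the quotient norm $|||\cdot|||$, put $b_0(u,v)=b(Eu,Ev)$. Let $B$ be the matrix of $b$. Let $P^{-1}$ be the additive preconditioner that solves exactly on each $V_i$ and replaces $b_0$ by a form $b_P$.

**Proposition 2.2.** *Let $b$ have inf-sup constant $\gamma$ on $V_h$ in the energy norm on $\Omega$. If $|b_0(u,v)-b_P(u,v)|\le2\eta\,|||u|||\,|||v|||$ and $2\eta<\gamma$, then $\|I-P^{-1}B\|\le2\eta/(\gamma-2\eta)$.*

*Proof.* Since $b(Ew,z)=b_0(w,z)$ and $|||w|||\le\|Ew\|$, the inf-sup condition gives
$$(\gamma-2\eta)\|Ew\|\le\sup_{z\ne0}\frac{|b_P(w,z)|}{|||z|||}\qquad(w\in V_0).$$
Thus $b_P$ is nondegenerate. Moreover $(I-P^{-1}B)v=Ew$, where $b_P(w,\cdot)=(b_P-b_0)(v,\cdot)$. For this $w$ the supremum is at most $2\eta\|v\|$. ∎

This is the bound of [16, Theorem 4.6]. Its hypothesis on $b_P$ is supplied by the algebraic construction of $P_1^{-1}$ in [16], which applies to any local spaces. We are therefore free to optimize these spaces. Note that $K$ does not enter the bound when all solves are exact.

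**Assumption 2.3.** *The subdomain $\Omega_i$ is a translate of $HD$, where $D$ is a fixed bounded convex polygon or polyhedron. The space $X$ consists of the continuous piecewise polynomials of some degree at least one on a shape-regular simplicial mesh of size at most $h$. Moreover,*
$$\kappa:=kH\ge\kappa_0,\qquad\tau:=k^2hH\le\tau_0\le1 .$$

This assumption is in force in Sections 4, 5 and 7. Each statement there holds for sufficiently large $\kappa_0$ and sufficiently small $\tau_0$. These thresholds and the constants $c,C>0$ depend only on $D$, the shape regularity, and the parameters $\varepsilon,\omega$ when present.

By scaling, we take $H=1$ in all proofs, so that $k=\kappa$ and $kh=\tau/k$. We use the standard estimates
$$\|w\|_{L^2(\partial D)}\le Ck^{-1/2}\|w\|,\qquad\|w-I_hw\|\le Ch|w|_{H^2(D)},\tag{2.2}$$
where $I_h$ is the piecewise linear nodal interpolant.

## 3. Substructuring by Logarithmic Slicing

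This section uses only that $a$ is Hermitian and $\|A\|\le1$. It therefore covers arbitrary meshes and real heterogeneous coefficients.

**Lemma 3.1.** *Let the eigenvalues of $a$ on a subspace $W\subset X_I$ have moduli in $[\delta,\delta']$, with $\delta>0$. Let $\mathcal Z\subset X$ be a subspace such that $a$ has rank at most $m$ on $\mathcal Z\times W$. For every integer $n\ge1$, there is a local space $V\subset W$ of codimension at most $2nm$ in $W$ such that $a(\mathcal Z,V)=0$ and*
$$\|E_Vw\|\le\cosh\Big(\frac{\log(\delta'/\delta)}{2n}\Big)\|w\|\qquad(w\in W).$$
*The eigenvalues of $a$ on $V$ have moduli at least $\delta$.*

*Proof.* Put $\rho=(\delta'/\delta)^{1/n}$. Split $W$ into $2n$ spectral subspaces $W_s$, on each of which the eigenvalues have one sign and ratio at most $\rho$. These subspaces are orthogonal for both forms. Set
$$V=\bigoplus_s\{v\in W_s:a(\mathcal Z,v)=0\}.$$
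Since $a$ is definite on each $W_s$, all claims except the norm bound follow at once.

The norm bound is Wielandt's inequality, whose proof we recall. Let $w\in W_s$, $x=E_Vw\in W_s$ and $y=w-x$. We may assume $x,y\ne0$. Take unit multiples $\hat x,\hat y$ with $t=\langle\hat x,\hat y\rangle\ge0$. Since $a(\hat x,\hat y)=0$, the vectors $\hat x\pm\hat y$ have the same $a$-energy. Hence $1+t\le\rho(1-t)$, and
$$\|w\|^2\ge(1-t^2)\|x\|^2\ge\frac{4\rho}{(1+\rho)^2}\|x\|^2 .\qquad∎$$

**Theorem 3.2.** *For every $\delta\in(0,1)$ and integer $n\ge1$, there is a local space $V$ with inf-sup constant at least $\delta$ and*
$$r(V)\le\nu(\delta)+2n\dim X_\Gamma,\qquad K(V)\le\cosh\Big(\frac{\log(1/\delta)}{2n}\Big).$$

*Proof.* Apply Lemma 3.1 with $W=V_\delta$ and $\mathcal Z=X_\Gamma$. Then $E_V$ is the identity on $X_\Gamma\oplus\operatorname{ran}\Pi(|\mu|<\delta)$, and it maps the orthogonal complement $W$ into itself. ∎

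## 4. A Lower Bound for Every Local Space

We now show that the logarithm cannot be avoided. The test functions are plane waves that cross the boundary and are cut off at a variable depth.

### 4.1. Truncated beams

**Lemma 4.1.** *Let $\varepsilon\in(0,1)$. There are $m\ge(1-\varepsilon)N_c$ and linear maps $G,Z^\pm:\mathbb C^m\to X_\Gamma$ and $U_\theta^\pm:\mathbb C^m\to X$, for $1\le\theta\le\kappa^{1/2}$, such that $\operatorname{ran}(U_\theta^\pm-G)\subset X_I$ and*
$$\|U_\theta^\pm\|\le C\theta,\qquad\|AU_\theta^\pm-Z^\pm\|\le C/\theta,\qquad\|G^*Z^\pm\mp\mathrm iI\|\le Ckh.\tag{4.1}$$
*In particular, $\|G\|\le C$.*

*Proof.* Fix a small $\varepsilon'>0$. Choose finitely many disjoint closed $(d-1)$-cubes $S_j$ in the relative interiors of the faces. Choose them with strictly smaller concentric cubes, of sides $s_j$, such that $\sum_js_j^{d-1}\ge(1-\varepsilon')|\partial D|$. Near $S_j$ we use tangential coordinates $x'$ and the inward normal coordinate $z$. For small $t_*\in(0,1]$, the prisms $S_j\times[0,t_*]$ are disjoint, lie in $\overline D$, and meet $\partial D$ only in their bases.

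Choose real $\varphi_j\in C_c^\infty(\operatorname{int}S_j)$ with $\sum_{l\in\mathbb Z^{d-1}}\varphi_j(x'+s_jl)^2=s_j^{1-d}$. Then the functions
$$e_{j,\xi}=\varphi_j(x')e^{\mathrm i\xi\cdot x'},\qquad\xi\in(2\pi/s_j)\mathbb Z^{d-1},\quad|\xi|\le(1-\varepsilon')k,$$
are orthonormal in $L^2(\partial D)$. Their number $m$ is at least $(1-\varepsilon)N_c$ for small $\varepsilon'$ and large $k$.

Let $\chi$ be smooth, equal to $1$ near $0$ and to $0$ on $[1,\infty)$. Put $\zeta=(k^2-|\xi|^2)^{1/2}\in[ck,k]$ and $t=t_*\theta^2/k$. For $\mathbf c\in\mathbb C^m$, define
$$u=u_\theta^\pm(\mathbf c)=\sum_{j,\xi}\mathbf c_{j,\xi}\,\zeta^{-1/2}e_{j,\xi}(x')\,e^{\mp\mathrm i\zeta z}\chi(z/t).$$
Since $1\le1/t\le Ck$, Parseval's identity in $x'$ gives
$$\|u\|\le C\theta|\mathbf c|,\qquad|u|_{H^2}\le Ck\theta|\mathbf c|,\qquad\|(\Delta+k^2)u\|_0\le C\frac kt\Big(\frac tk\Big)^{1/2}|\mathbf c|\le\frac{Ck}\theta|\mathbf c| .$$
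In the last bound, only terms with a derivative on $\varphi_j\chi$ survive.

The boundary values $u=\sum\mathbf c_{j,\xi}\zeta^{-1/2}e_{j,\xi}$ and $\partial_nu=\pm\mathrm i\sum\mathbf c_{j,\xi}\zeta^{1/2}e_{j,\xi}$ do not depend on $\theta$. Set $U_\theta^\pm\mathbf c=I_hu$, and let $G\mathbf c$ be its component in $X_\Gamma$, which depends only on the trace. Define $Z^\pm$ by $\langle Z^\pm\mathbf c,w\rangle=\int_{\partial D}\partial_nu\,\bar w$ for $w\in X$.

By (2.2), $\|u-I_hu\|\le Ckh\theta|\mathbf c|\le C|\mathbf c|/\theta$. Green's formula now gives the first two bounds in (4.1). Finally,
$$\int_{\partial D}\partial_nu_1^\pm(\mathbf c)\,\overline{u_1^\pm(\mathbf c')}=\pm\mathrm i\,\mathbf c'^*\mathbf c .$$
By (2.2), interpolating $u_1^\pm(\mathbf c')$ changes this integral by at most $Ckh|\mathbf c||\mathbf c'|$. ∎

### 4.2. The rank estimate

**Theorem 4.2.** *Under Assumption 2.3, for each $\varepsilon\in(0,1)$, every local space $V$ satisfies*
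$$r(V)\ge(1-\varepsilon)N_c\left\lfloor\frac{\log\kappa}{2\log(CK(V))}\right\rfloor .$$

*Proof.* Apply Lemma 4.1 with $\varepsilon/2$, take the sign $+$, and drop it from the notation. The Hermitian matrix $\Phi=(G^*Z-Z^*G)/(2\mathrm i)$ equals $I+O(kh)$. After multiplying all maps on the right by $\Phi^{-1/2}$, we have
$$G^*Z-Z^*G=2\mathrm iI,\qquad\|U_\theta\|\le C_0\theta,\qquad\|AU_\theta-Z\|\le C_0/\theta,$$
with $C_0\ge1$. Put
$$K=K(V)\ge1,\qquad p=\lceil2/\varepsilon\rceil,\qquad\sigma=6pC_0^2K,\qquad n=\Big\lfloor\frac{\log k}{2\log\sigma}\Big\rfloor .$$
Consider the matrix $T$ with $m\times m$ blocks
$$T_{jl}=(AU_{\sigma^j}-Z)^*E_VU_{\sigma^l},\qquad0\le j,l\le n .$$
All the maps $U_{\sigma^l}$ have range in $\operatorname{ran}G+X_I$, and $\dim E_VX_I=r(V)$. Hence
$$\operatorname{rank}T\le r(V)+m.\tag{4.2}$$

Next we identify $T$ up to a small error. Since $\operatorname{ran}Z\perp X_I$, we have $Z^*E_VU_\theta=Z^*G$. By (2.1), $AE_V$ is self-adjoint. These facts give the flux identity
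$$T_{jl}-T_{lj}^*=G^*Z-Z^*G=2\mathrm iI.\tag{4.3}$$
In particular, $T_{jj}=S_j+\mathrm iI$ with $S_j$ Hermitian. Let $T^0$ have these diagonal blocks, the blocks $2\mathrm iI$ above the diagonal, and zero blocks below it. Since $\|T_{jl}\|\le C_0^2K\sigma^{l-j}$, identity (4.3) yields
$$\|T-T^0\|\le\frac{2C_0^2K}{\sigma-1}<\frac1{2p}.\tag{4.4}$$

We claim that $T^0$ is bounded below on a large subspace, whatever the matrices $S_j$ are. Let $\mathbf c=(\mathbf c_0,\dots,\mathbf c_n)$ satisfy $\mathbf c_j=0$ whenever $p+1$ divides $n+1-j$. This removes $\lfloor(n+1)/(p+1)\rfloor\le n/p$ blocks. Put $\mathbf y=T^0\mathbf c$, and set all blocks with index above $n$ to zero. Then
$$\mathbf y_j-\mathbf y_{j+1}=(S_j+\mathrm iI)\mathbf c_j-(S_{j+1}-\mathrm iI)\mathbf c_{j+1}.$$
The numbers $t_j=|(S_j+\mathrm iI)\mathbf c_j|=|(S_j-\mathrm iI)\mathbf c_j|$ therefore satisfy
$$|\mathbf c_j|\le t_j\le t_{j+1}+|\mathbf y_j|+|\mathbf y_{j+1}| .$$
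From any $j$, we reach an index with $t_l=0$ in at most $p$ upward steps. Hence $|\mathbf c_j|\le\sum_{l=j}^{j+p-1}(|\mathbf y_l|+|\mathbf y_{l+1}|)$, and so $|\mathbf c|\le2p|T^0\mathbf c|$.

By (4.4), $T$ is injective on this subspace. Thus $\operatorname{rank}T\ge m(n+1-n/p)$, and (4.2) gives
$$r(V)\ge(1-1/p)\,mn\ge(1-\varepsilon)N_c\,n .\qquad∎$$

## 5. Local Spaces of Optimal Codimension

To match Theorem 4.2, we must reduce the cost per scale in Theorem 3.2 from $2\dim X_\Gamma$ to about $N_c$.

### 5.1. Coupling between the interface and the interior

The next lemma shows that about $N_c$ interface modes couple to the nearly resonant interior modes, and that they do so at every scale. Put $e_h=kh+\kappa^{-2}$.

**Lemma 5.1.** *Let $\varepsilon\in(0,1)$.*

(a) *For $\beta\ge1/\kappa$,*
$$\|\Pi(|\mu|\le\beta)Y\|\le C\beta^{1/2},\qquad\|A_I^{-1}\Pi(|\mu|\ge\beta)Y\|\le C\beta^{-1/2}.$$

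(b) *There is a subspace $\mathcal Z\subset X_\Gamma$ with $\dim\mathcal Z\le(1+\varepsilon)N_c$ such that*
$$|a(g,v)|\le C\|g\|\big(\|A_Iv\|+e_h\|v\|\big)\qquad(g\in X_\Gamma\ominus\mathcal Z,\ v\in X_I).$$

(c) *There are a constant $R>1$ and a subspace $\mathcal G\subset\mathcal Z$ with $\dim\mathcal G\ge(1-\varepsilon)N_c$ such that*
$$\|\Pi(\beta<|\mu|\le R\beta)Yg\|^2\ge c\beta\|g\|^2\qquad(g\in\mathcal G,\ 1/\kappa\le\beta\le1/R).$$

(d) *There is a constant $\omega_0\in(0,1]$, independent of $\varepsilon$, with $\nu(\omega_0/\kappa)\le2N_c$.*

*Proof.* For $v\in X_I$, let $\phi\in H_0^1(D)$ solve $-\Delta\phi+k^2\phi=2k^2v$. Then $\|\phi\|\le2\|v\|$. Since $D$ is convex, $\phi\in H^2(D)$ and $|\phi|_{H^2}\le C\|\Delta\phi\|_0\le Ck\|v\|$ [11, Chapter 3]. The orthogonal projection of $\phi$ onto $X_I$ is $v-A_Iv$. Hence
$$a(v,w)=\langle v-\phi,w\rangle\quad(w\in H_0^1(D)),\qquad\|v-\phi\|\le\|A_Iv\|+Ckh\|v\|.\tag{5.1}$$

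(a) We may assume $\beta\le1$. Let $v\in\operatorname{ran}\Pi(|\mu|\le\beta)$ have norm one. By (5.1), $\|v-\phi\|\le C\beta$. Thus $f=(\Delta+k^2)\phi=2k^2(\phi-v)$ satisfies $\|f\|_0\le Ck\beta$. Place the origin inside $D$, so that $x\cdot n\ge c$ on $\partial D$. Rellich's identity
$$\int_{\partial D}(x\cdot n)|\partial_n\phi|^2=2\operatorname{Re}(f,x\cdot\nabla\phi)-(d-2)\|\nabla\phi\|_0^2+dk^2\|\phi\|_0^2$$
gives $\|\partial_n\phi\|_{L^2(\partial D)}^2\le Ck\beta$. By Green's formula and (2.2), $|a(\phi,w)|\le C\beta^{1/2}\|w\|$ for all $w\in H^1(D)$. Therefore $\|Y^*v\|\le\|Av\|\le C\beta^{1/2}$, which is the first bound. The second follows by summing over the sets $2^j\beta\le|\mu|<2^{j+1}\beta$.

(b) Take $\mathcal E$ from Lemma 7.1 and put $\mathcal Z=X_\Gamma\ominus(X_\Gamma\cap\mathcal E)$. For $g\in X_\Gamma\cap\mathcal E$, let $s$ be the function supplied by that lemma. Write $a(g,v)=a(s,v)+a(g-s,v)$. Lemma 7.1 bounds the first term and (5.1) bounds the second.

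(c) With the maps of Lemma 4.1, let $g$ be the orthogonal projection of $G\mathbf c$ onto $\mathcal Z$, so that $\|g\|\le C|\mathbf c|$. Put
$$\theta=\beta^{-1/2}R^{-1/4}\in[R^{1/4},k^{1/2}],\qquad v=(U_\theta^+-U_\theta^-)\mathbf c\in X_I .$$
By (4.1),
$$\|v\|\le C\theta|\mathbf c|,\qquad\|A_Iv\|\le C|\mathbf c|/\theta,\qquad\big|a(v,G\mathbf c)-2\mathrm i|\mathbf c|^2\big|\le C|\mathbf c|^2/\theta .$$
Since $e_h\theta\le2/\theta$, part (b) lets us replace $G\mathbf c$ by $g$ in the last bound. Hence $|\langle v,Yg\rangle|\ge(2-CR^{-1/4})|\mathbf c|^2$.

By (a), the eigenvalues with $|\mu|\le\beta$ contribute at most $C\theta\beta^{1/2}|\mathbf c|^2$ to this inner product. Those with $|\mu|>R\beta$ contribute at most $C\theta^{-1}(R\beta)^{-1/2}|\mathbf c|^2$. Both bounds equal $CR^{-1/4}|\mathbf c|^2$, and none of these constants depends on $R$. For a sufficiently large fixed $R$, we obtain
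$$|\mathbf c|^2\le C\theta|\mathbf c|\,\|\Pi(\beta<|\mu|\le R\beta)Yg\| .$$
The map $\mathbf c\mapsto g$ is therefore injective. It does not depend on $\beta$, and we take $\mathcal G$ to be its range.

(d) We use the classical estimate for the free resolvent [1]: if $k\ge1$ and $f$ is supported in $\overline D$, the outgoing solution of $-\Delta\psi-k^2\psi=f$ in $\mathbb R^d$ satisfies $\|\psi\|_{H^j(D)}\le Ck^{j-1}\|f\|_0$ for $j=0,1,2$. Take $f=k^2v$ with $v\in X_I$. By (2.2),
$$k^2\|v\|_0^2=a(I_h\psi,v)+a(\psi-I_h\psi,v)\le Ck^2\|v\|_0\big(\|Av\|+kh\|v\|\big).$$
Since $\|v\|^2=a(v,v)+2k^2\|v\|_0^2$, it follows that $\|v\|\le Ck\|Av\|+C\tau\|v\|$.

Now use (b) with $\varepsilon=1/2$. If $v\in\operatorname{ran}\Pi(|\mu|<\omega_0/k)$ and $a(\mathcal Z,v)=0$, then $\|Av\|\le C(\omega_0/k+e_h)\|v\|$. Thus $\|v\|\le C(\omega_0+\tau+1/k)\|v\|$, which forces $v=0$ when $\omega_0$, $\tau_0$ and $1/\kappa_0$ are small. Hence $\nu(\omega_0/k)\le\dim\mathcal Z\le2N_c$. ∎

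### 5.2. The construction

A band containing eigenvalues of both signs can share one set of modes, provided the two signs do not cancel. We prevent most of the cancellation by adjusting the edges of the band, using a monotonicity argument in the spirit of Wegner [14]. Lemma 3.1 then handles the few directions that remain.

**Theorem 5.2.** *Let $\varepsilon\in(0,1)$ and $\omega\in(0,1]$. Under Assumption 2.3, there is a constant $K_0>1$, depending only on $D$, the shape regularity, $\varepsilon$ and $\omega$, such that for all $K\ge K_0$,*
$$(1-\varepsilon)N_c\lfloor(1-\varepsilon)L\rfloor\le r_*(K)\le(1+\varepsilon)N_c\lfloor(1+\varepsilon)L\rfloor+\nu(\omega/\kappa),$$
*where $N_c$ and $L$ are defined in (1.1).*

*Proof.* The lower bound follows from Theorem 4.2, because $\log(CK)\le(\log K)/(1-\varepsilon)$ for large $K$.

For the upper bound, put $n=\lceil3/\varepsilon\rceil$, $\varepsilon'=\varepsilon/(7n)$ and $p=\lceil2/\varepsilon'\rceil$. Take $\mathcal G\subset\mathcal Z$ and $R$ from Lemma 5.1, applied with $\varepsilon'$. Set
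$$\delta=\omega/k,\qquad q=\lfloor(1+\varepsilon)L\rfloor,\qquad\rho=k^{1/(q+1)},\qquad\beta_j=\rho^{-j}.$$
The definition of $q$ gives
$$\min\{k^{1/2},K^{1/(1+\varepsilon)}\}\le\rho\le K^{2/(1+\varepsilon)}.\tag{5.2}$$
We may therefore assume $\rho\ge R^p$. We may also assume $e_h\le\delta$.

*Step 1: the bands.* For $1\le j\le q$ and $l_j\in\{0,\dots,p\}$, define
$$M_j=\{\delta\le|\mu|\le\beta_j\}\cup(\beta_j,R^{l_j}\beta_j]\cup[-R^p\beta_j,-R^{l_j}\beta_j).$$
Put $M_0=\{|\mu|\ge\delta\}$ and $M_{q+1}=\emptyset$. These sets decrease with $j$. Let $J_j=M_j\setminus M_{j+1}$ and $X^{(j)}=\operatorname{ran}\Pi(J_j)$ for $0\le j\le q$. The eigenvalues in $J_j$ have moduli in $[\omega\beta_{j+1},R^p\beta_j]$. Lemma 5.1(a) gives
$$\|\Pi(J_j)Y\|\le C\beta_j^{1/2},\qquad\|A_I^{-1}\Pi(J_j)Y\|\le C\beta_{j+1}^{-1/2}.\tag{5.3}$$
For $j=q$, we have used that the part $\delta\le|\mu|<1/k$ contributes at most $C\delta^{-1}k^{-1/2}$ to the second norm.

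We choose $l_q,l_{q-1},\dots,l_1$ in this order. Consider the Hermitian form
$$F_j(g,g')=\langle A_I^{-1}\Pi(J_j)Yg,Yg'\rangle\qquad(g,g'\in\mathcal G).$$
With $\beta=R^{l_j}\beta_j$, increasing $l_j$ by one adds $(\beta,R\beta]$ to $J_j$ and removes $[-R\beta,-\beta)$. Both changes increase $F_j$. By Lemma 5.1(c), the total increase of $F_j(g,g)$ is at least $(c/R)\|g\|^2=:2c_1\|g\|^2$.

Each ordered eigenvalue of $F_j$ thus lies in $(-c_1,c_1)$ for at most one value of $l_j$. Choose $l_j$ so that at most $\dim\mathcal G/(p+1)\le\varepsilon'N_c$ eigenvalues lie there. Let $\mathcal G_j$ be the span of the eigenvectors of the other eigenvalues. Then
$$\dim\mathcal Z-\dim\mathcal G_j\le3\varepsilon'N_c.\tag{5.4}$$

*Step 2: one set of modes per band.* For $1\le j\le q$, put
$$W_j=\{v\in X^{(j)}:a(\mathcal G_j,v)=0\}.$$
Given $v\in X^{(j)}$, let $g\in\mathcal G_j$ solve $F_j(g,g')=\langle v,Yg'\rangle$ for all $g'\in\mathcal G_j$, and set $w=A_I^{-1}\Pi(J_j)Yg$. Then $v-w\in W_j$ and $a(w,W_j)=0$. By (5.3),
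$$\|w\|\le C\beta_{j+1}^{-1/2}c_1^{-1}\beta_j^{1/2}\|v\|\le C\rho^{1/2}\|v\|.\tag{5.5}$$

For $v\in W_j$, apply this decomposition to $v'=\operatorname{sgn}(A_I)v$, obtaining $w'$. Then
$$a(v,v'-w')=a(v,v')\ge\omega\beta_{j+1}\|v\|^2,\qquad\|v'-w'\|\le C\rho^{1/2}\|v\| .$$
Hence the eigenvalues of $a$ on $W_j$ have moduli in $[c\rho^{-1/2}\beta_{j+1},R^p\beta_j]$. The ratio of these endpoints is $C\rho^{3/2}$.

*Step 3: the remaining directions.* By (5.4), $a$ has rank at most $3\varepsilon'N_c$ on $\mathcal Z\times W_j$. Lemma 3.1 gives a local space $V^{(j)}\subset W_j$ with $a(\mathcal Z,V^{(j)})=0$. Its codimension in $X^{(j)}$ is at most
$$(1+\varepsilon')N_c+6n\varepsilon'N_c\le(1+\varepsilon)N_c .$$
For $v$ and $w$ as in (5.5), we have $E_{V^{(j)}}v=w+E_{V^{(j)}}(v-w)$. Thus $E_{V^{(j)}}$ has norm at most
$$K_1:=C\rho^{1/2+3/(4n)}$$
on $X^{(j)}$. Define $V=X^{(0)}\oplus V^{(1)}\oplus\dots\oplus V^{(q)}$. The bands are orthogonal for both forms, so $V$ is a local space and $E_V$ has norm at most $K_1$ on $X_I$. Moreover, $r(V)\le\nu(\delta)+(1+\varepsilon)N_cq$.

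*Step 4: the interface.* For $g\in\mathcal Z$, we have $E_Vg=g-A_I^{-1}\Pi(J_0)Yg$. By (5.3), its norm is at most $C\rho^{1/2}\|g\|$.

For $g\in X_\Gamma\ominus\mathcal Z$, put $v_g=A_I^{-1}\Pi(|\mu|\ge\delta)Yg$. Lemma 5.1(b) gives
$$\|v_g\|^2=a(g,A_I^{-1}v_g)\le C(1+e_h/\delta)\|g\|\|v_g\|\le C\|g\|\|v_g\|.\tag{5.6}$$
Since $a(g-v_g,V)=0$, we have $E_Vg=g-v_g+E_Vv_g$, whose norm is at most $CK_1\|g\|$.

Combining these bounds with (5.2), we find
$$K(V)\le C\rho^{(1+\varepsilon/2)/2}\le CK^{(1+\varepsilon/2)/(1+\varepsilon)}\le K$$
when $K_0$ is large enough. ∎

We say that $D$ obeys the *two-term Weyl law* if the number of Dirichlet eigenvalues $\lambda\le t^2$ of $-\Delta$ on $D$ has the form $c_Dt^d-c_D't^{d-1}+o(t^{d-1})$. Rectangles and boxes do so, by the classical lattice point estimates for ellipses and ellipsoids.

**Corollary 5.3.** *Under Assumption 2.3, the following statements hold.*

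(i) *There is a constant $K_*$ such that $N_cL/8\le r_*(K)\le4N_cL$ for $K_*\le K\le\kappa^{1/4}$.*

(ii) *If $\kappa\to\infty$, $\tau\to0$, $K\to\infty$ and $\log K=o(\log\kappa)$, then*
$$r_*(K)=(1+o(1))\,N_c\,\frac{\log\kappa}{2\log K}.$$

(iii) *Let $\alpha>0$ with $1/(2\alpha)\notin\mathbb Z$, and let $\tau\to0$ as $\kappa\to\infty$. If $D$ obeys the two-term Weyl law, then*
$$\frac{r_*(\kappa^\alpha)}{N_c}\longrightarrow\Big\lfloor\frac1{2\alpha}\Big\rfloor .$$
*For general $D$, the limit holds in density: for each $\varepsilon>0$, the set of $\kappa$ at which the two sides differ by more than $\varepsilon$ has density zero.*

*Proof.* For (i), use Theorem 5.2 with $\varepsilon=1/2$ and $\omega=\omega_0$, together with Lemma 5.1(d) and $L\ge2$. For (ii), keep $\omega=\omega_0$ and let $\varepsilon$ be arbitrarily small.

In (iii), both integer parts in Theorem 5.2 equal $\lfloor1/(2\alpha)\rfloor$ for small $\varepsilon$. It remains to bound $\nu(\omega/k)$. The operator of $a$ on $H_0^1(D)$ has eigenvalues $(\lambda-k^2)/(\lambda+k^2)$. By (5.1), its restriction to $\operatorname{ran}\Pi(|\mu|<\omega/k)$ has norm at most $2\omega/k$ once $\tau$ is small. Hence, for large $k$,
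$$\nu(\omega/k)\le n_\omega(k):=\#\{\lambda:|\sqrt\lambda-k|\le3\omega\}.$$
The two-term law gives $n_\omega(k)\le(C\omega+o(1))N_c$. For general $D$, the one-term law gives $\int_T^{2T}n_\omega(k)\,dk\le C\omega T^d$, so the set where $n_\omega>\varepsilon N_c/2$ has upper density at most $C\omega/\varepsilon$. In both cases $C$ depends only on $D$, and $\omega$ is arbitrary. ∎

**Remark 5.4.** The logarithm is caused by using the same trial and test space. Take $\delta=\omega_0/\kappa$, the test space $V'=\{v\in V_\delta:a(\mathcal Z,v)=0\}$, and the trial space $A_IV'$. Both have codimension at most $4N_c$ in $X_I$. The resulting extension is an orthogonal projection on $X_I$ and the identity on $\mathcal Z$. It is bounded by a constant on $X_\Gamma\ominus\mathcal Z$, by (5.6). However, the condensed local form is in general no longer Hermitian, which the NOSAS eigenvalue problems require.

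### 5.3. Comparison with the eigenvalue threshold

By eigenvalue interlacing, a local space with inf-sup constant at least $\beta$ has $r(V)\ge\nu(\beta)$. The space $V_\beta$ of [16] is thus optimal for that purpose. For the stability of the decomposition, it is far from optimal.

**Theorem 5.5.** *Under Assumption 2.3,*
$$c\beta^{-1/2}\le K(V_\beta)\le C\beta^{-1/2}\quad(1/\kappa\le\beta\le1),\qquad r(V_\beta)\ge c\beta\kappa^d\quad(C/\kappa\le\beta\le1).$$
*Consequently, there is $c'>0$ such that $K(V_\beta)\le K\le c'\kappa^{1/2}$ implies $r(V_\beta)\ge c'\kappa^d/K^2$, for every $\beta\in(0,1]$.*

*Proof.* For $g\in X_\Gamma$ and $v\in X_I$,
$$E_{V_\beta}(g+v)=g+\Pi(|\mu|<\beta)v-A_I^{-1}\Pi(|\mu|\ge\beta)Yg ,$$
and the three terms are orthogonal. Hence $K(V_\beta)^2=1+\|A_I^{-1}\Pi(|\mu|\ge\beta)Y\|^2$, which is nonincreasing in $\beta$. The upper bound follows from Lemma 5.1(a). The lower bound follows from Lemma 5.1(c) if $\beta\le1/R$, and from $K(V_\beta)\ge1$ otherwise.

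To count the modes, let $\chi\in C_c^\infty(D)$ equal $1$ on a cube of side $s$. Put $v=I_h(\chi\sum_\xi\mathbf c_\xi e^{\mathrm i\xi\cdot x})$, where $\xi\in(2\pi/s)\mathbb Z^d$ and $\big||\xi|-k\big|\le c_2\beta k$. By Parseval's identity and (2.2),
$$\|v\|\ge ck|\mathbf c|,\qquad\|A_Iv\|\le C(c_2\beta k+1)|\mathbf c| .$$
Thus $\|A_Iv\|<\beta\|v\|$ for $\mathbf c\ne0$, if $c_2$ is small and $\beta k$ is large. It follows that $\nu(\beta)$ is at least the number of these $\xi$, which is at least $c\beta k^d$ for large $\beta k$.

Finally, if $K(V_\beta)\le K\le c'k^{1/2}$ with $c'$ small, monotonicity gives $\beta\ge c/K^2\ge C/k$. The last claim follows. ∎

**Remark 5.6.** This count also enters the NOSAS coarse problem. On the span of the moved eigenfunctions, the Rayleigh quotient of [16, (4.1)] is below $\beta$. If $\beta\le1-\eta$, at least $\nu(\beta)$ eigenvectors are therefore selected. For fixed $\beta$ and $\kappa\ge C/\beta$, each subdomain contributes at least $c\beta\kappa^d$ coarse unknowns. The experiments in [16] have $\beta=0.01$ and $kH\le10$, so they do not reach this regime.

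## 6. Conclusion

For constant coefficients, convex subdomains of fixed shape, large $kH$ and small $k^2hH$, we have determined how far the substructuring of [16] can be improved at a given stability constant $K$.

1. For fixed large $K$, the number of moved modes can be reduced from at least order $(kH)^d$ to order $(kH)^{d-1}\log(kH)$. The convergence bound of [16] remains valid.
2. No Galerkin elimination achieves a smaller order. The leading constant is also determined when $K$ grows as in Corollary 5.3(ii) or (iii).
3. The construction of Theorem 3.2 is algebraic and has explicit constants. It requires neither convexity nor a mesh condition.

The sharp results are asymptotic, and we report no numerical experiments. The constructions use spectral projections of the interior matrix, and we make no claim about their setup cost. It remains open whether the same counts can be reached with a few shifted local solves, and what the leading constant is for fixed $K$.

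## 7. Appendix

The following lemma shows that, after about $N_c$ linear conditions, boundary data have a bounded extension that nearly solves the Helmholtz equation. As before, $H=1$.

**Lemma 7.1.** *Let $\varepsilon\in(0,1)$. For large $k$, there is a subspace $\mathcal E\subset H^1(D)$ of codimension at most $(1+\varepsilon)N_c$ with the following property. For each $u\in\mathcal E$, there is $s\in u+H_0^1(D)$ such that*
$$\|s\|\le C\|u\|,\qquad|a(s,w)|\le Ck^{-2}\|u\|\|w\|\quad(w\in H_0^1(D)).\tag{7.1}$$

*Proof.* Let $\varrho(x)$ be the distance to the vertices of $D$ if $d=2$, and to its edges if $d=3$. Put $\ell=k^{-2/3}$. Let $\psi$ be a Lipschitz cutoff equal to $1$ for $\varrho\le\ell$ and to $0$ for $\varrho\ge2\ell$, with $|\nabla\psi|\le1/\ell\le k$. We extend the traces of $\psi u$ and $(1-\psi)u$ separately.

*Near the vertices or edges.* We use a decay argument of the kind found in [12]. Intersect $D$ with a grid of cubes of diameter $1/k$, and let $M$ be the averaging operator on the resulting convex cells. On each cell, $\|w-Mw\|_0\le(\pi k)^{-1}\|\nabla w\|_0$ [3]. Hence the form
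$$\tilde a(v,w)=a(v,w)+2k^2(Mv,Mw)=\langle v,w\rangle-2k^2(v-Mv,w-Mw)$$
satisfies $\frac34\|w\|^2\le\tilde a(w,w)\le\|w\|^2$ on each cell. Let $s_0\in\psi u+H_0^1(D)$ be $\tilde a$-orthogonal to $H_0^1(D)$. It depends linearly on $u$, and $\|s_0\|\le C\|u\|$.

Let $e(t)$ be the squared energy norm of $s_0$ on $\{\varrho>t\}$. For $t\ge2\ell$, take a cutoff $\chi$ equal to $0$ for $\varrho\le t+1/k$ and to $1$ for $\varrho\ge t+2/k$, with $|\nabla\chi|\le k$. Then $\chi s_0\in H_0^1(D)$. Splitting $\tilde a(s_0,\chi s_0)=0$ over the cells gives
$$e(t+3/k)\le C\big(e(t)-e(t+3/k)\big).$$
By iteration, $e(3\ell)\le C\exp(-ck^{1/3})\|u\|^2$.

Impose $Ms_0=0$ on every cell that meets $\{\varrho\le3\ell\}$. These are $O(\ell^2k^d)=o(N_c)$ linear conditions on $u$. Since $a(s_0,w)=-2k^2(Ms_0,Mw)$ for $w\in H_0^1(D)$, the function $s_0$ then satisfies (7.1).

*On the faces.* Fix a small $\varepsilon'>0$. Cover each closed face $F$ by finitely many open cubes $S$ in its plane, of total measure at most $(1+\varepsilon')|F|$. Take a subordinate smooth partition of unity $\varphi_S$ on $F$. Let $g$ be the trace of $\varphi_S(1-\psi)u$ on $F$, extended by zero to the plane. For large $k$, its support has distance at least $\ell$ from $\partial F$ and from $\partial S$.

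Expand $g=\sum_\xi\hat g_\xi e^{\mathrm i\xi\cdot x'}$ in a Fourier series on $S$. Extend $u$ to $\mathbb R^d$ by an operator bounded on both $L^2$ and $H^1$. The cutoff defining $g$ has gradient $O(k)$, so the one-dimensional trace inequality for each Fourier mode gives
$$\sum_\xi(k+|\xi|)|\hat g_\xi|^2\le C\|u\|^2 .$$
Impose $\hat g_\xi=0$ for $|\xi|\le(1+\varepsilon')k$. Over all cubes and faces, these are at most $((1+\varepsilon')^d+o(1))N_c$ conditions. With $z$ the inward normal coordinate, the function
$$v(x',z)=\sum_\xi\hat g_\xi\exp\big(\mathrm i\xi\cdot x'-z\sqrt{|\xi|^2-k^2}\big)$$
solves the Helmholtz equation for $z>0$. Its energy norm on $S\times(0,\infty)$ is at most $C\|u\|$, because $\sqrt{|\xi|^2-k^2}\ge c|\xi|$ for all remaining modes.

We next show that $v$ is negligible away from the support of $g$. Let $\vartheta(\xi)$ be smooth, equal to $0$ for $|\xi|\le1+\varepsilon'/2$ and to $1$ for $|\xi|\ge1+\varepsilon'$. Let $\mathcal K(\cdot,z)$ be the inverse Fourier transform of
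$$\sigma(\xi,z)=\vartheta(\xi)\exp\big(-z\sqrt{|\xi|^2-1}\big).$$
Then $v(\cdot,z)$ is the convolution of the periodic extension of $g$ with $k^{d-1}\mathcal K(k\,\cdot,kz)$. The symbol satisfies
$$|\partial_\xi^\gamma\partial_z^j\sigma|\le C_{\gamma,j}(1+|\xi|)^{j-|\gamma|}e^{-cz|\xi|}.$$
Integration by parts shows that $\mathcal K$ and $\nabla\mathcal K$ decay faster than every power of $|(x',z)|$ for $|(x',z)|\ge1$, $z>0$. Since $k\ell=k^{1/3}$, for any fixed $c_3>0$ we have $|v|+|\nabla v|\le Ck^{-3}\|u\|$ at distance at least $c_3\ell$ from the periodized support of $g$.

Choose $c_3<1/4$, depending only on $D$, so that the $2c_3\ell$-neighborhood of $\operatorname{supp}g$ meets $\partial D$ only in $F$. Let $\chi$ be supported in this neighborhood and equal to $1$ within distance $c_3\ell$ of $\operatorname{supp}g$, with $|\nabla\chi|\le k$. Then $\chi v$ has trace $g$ on $F$ and zero on the other faces, and $\|\chi v\|\le C\|u\|$. For $w\in H_0^1(D)$, we have $a(v,\chi w)=0$, so
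$$|a(\chi v,w)|=\Big|\int_D\nabla\chi\cdot(v\nabla\bar w-\bar w\nabla v)\Big|\le Ck^{-2}\|u\|\|w\| .$$

Let $s$ be the sum of $s_0$ and the finitely many functions $\chi v$. It has the same trace as $u$ and satisfies (7.1). For small $\varepsilon'$ and large $k$, we have imposed at most $(1+\varepsilon)N_c$ conditions. ∎

## References

[1] S. Agmon, *Spectral properties of Schrödinger operators and scattering theory*, Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4), 2 (1975), pp. 151–218.

[2] C. Ashcraft, R. G. Grimes, and J. G. Lewis, *Accurate symmetric indefinite linear equation solvers*, SIAM J. Matrix Anal. Appl., 20 (1998), pp. 513–561.

[3] M. Bebendorf, *A note on the Poincaré inequality for convex domains*, Z. Anal. Anwendungen, 22 (2003), pp. 751–756.

[4] T. Chaumont-Frelet, V. Dolean, M. Fry, I. G. Graham, and M. Langer, *Spectral coarse spaces based on indefinite operators: the $H_k$-GenEO method*, arXiv:2605.31552, 2026.

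[5] R. R. Craig and M. C. C. Bampton, *Coupling of substructures for dynamic analyses*, AIAA J., 6 (1968), pp. 1313–1319.

[6] V. Druskin, A. V. Mamonov, and M. Zaslavsky, *Multi-scale S-fraction reduced-order models for massive wavefield simulations*, arXiv:1604.06750, 2016.

[7] I. S. Duff and J. K. Reid, *The multifrontal solution of indefinite sparse symmetric linear equations*, ACM Trans. Math. Software, 9 (1983), pp. 302–325.

[8] B. Engquist and H. Zhao, *Approximate separability of the Green's function of the Helmholtz equation in the high frequency limit*, Comm. Pure Appl. Math., 71 (2018), pp. 2220–2274.

[9] J. Galkowski, E. A. Spence, and P.-H. Tournier, *Two-level hybrid Schwarz preconditioners with preasymptotic piecewise-polynomial coarse spaces for the high-frequency Helmholtz equation*, arXiv:2610.11774, 2026.

[10] E. Giammatteo, A. Heinlein, and M. Schlottbom, *An extension of the approximate component mode synthesis method to the heterogeneous Helmholtz equation*, arXiv:2303.06671, 2023.

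[11] P. Grisvard, *Elliptic Problems in Nonsmooth Domains*, Pitman, Boston, 1985.

[12] A. Målqvist and D. Peterseim, *Localization of elliptic multiscale problems*, Math. Comp., 83 (2014), pp. 2583–2603.

[13] D. B. Szyld, *The many proofs of an identity on the norm of oblique projections*, Numer. Algorithms, 42 (2006), pp. 309–323.

[14] F. Wegner, *Bounds on the density of states in disordered systems*, Z. Phys. B, 44 (1981), pp. 9–15.

[15] K. G. Wilson, *The renormalization group: Critical phenomena and the Kondo problem*, Rev. Modern Phys., 47 (1975), pp. 773–840.

[16] Y. Yu, M. Sarkis, G. Li, and Z. Zhang, *Adaptive nonoverlapping preconditioners for the Helmholtz equation*, arXiv:2505.00648, 2025.
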